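# On the Number of Seeds Needed to Make Stochastic Classifiers Deterministic

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing turns a stochastic classifier into a family of deterministic ones, with one member per seed. We ask how large any such family must be if, for every choice of $m$ rate metrics over the instance space, at least one member is to preserve all of them to within $\varepsilon$. For every data distribution, every classifier and every $m\ge2$, we prove a lower bound of
$$c_m(\tau/\varepsilon)^2\max\{1,\nu/\varepsilon\}^{m-2},$$
where $\tau$ is the classifier's total stochasticity and $\nu$ is the $\ell^2$ norm of its stochasticity on point masses. For fixed $m$, this determines the optimal seed length up to an additive $\log\log$ term, provided that the classifier's nontrivial probabilities are bounded away from $0$ and $1$, and that $\varepsilon\le\tau$ exceeds a constant multiple of the error forced by a single point mass. For distributions without point masses, we find the optimal error up to a factor of $64$ for every classifier, seed length, failure probability and $m\ge3$. The lower bounds come from a plank-type argument that uses Newtonian potentials to push the errors of all members away from zero at once.

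## 1 Introduction

Training under fairness or other rate constraints often produces a stochastic classifier [2, 3], while deployment often calls for a deterministic one. Cotter, Narasimhan and Gupta [1] showed that pairwise independent hashing can bridge this gap. With equally likely clusters $\mathcal C$, a seed of logarithmic length preserves $m$ rate metrics to within roughly $\sqrt{m/(\delta|\mathcal C|)}$, except with probability $\delta$. Their lower bound comes from a single point mass. For a coin-flipping classifier on $N$ equally likely instances, the two bounds are of order $1/\sqrt N$ and $1/N$.

There is an obvious way to try to close this gap. A seed is chosen only once, so one could design a better family, evaluate every seed on the metrics of interest, and deploy the best. This paper asks how much such a search can gain.

Later work on derandomizing classifiers has used locality-sensitive hashing to preserve individual fairness [4], and higher-order independence to obtain better concentration from longer seeds [5, 6]. These guarantees concern a randomly chosen seed. So do the lower bounds for samplers and extractors [7, 8]. For the coin-flipping classifier, a random test in the style of [8] makes a constant fraction of any $L$ seeds err by order $1/\sqrt L$. Repeating it until no seed survives takes order $\log L$ metrics, so it does not settle the case in which there are far fewer metrics than seed bits.

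The closest result we know of about the *best* seed is on balancing families. Knuth [9] and Alon, Bergmann, Coppersmith and Odlyzko [10] showed that about $N/(d+1)$ sign vectors are necessary and sufficient for every sign vector in $\mathbb R^N$ to have inner product at most $d$, in absolute value, with one of them. In our language, this is the case of one metric.

Our first contribution, in Section 2.1, is a lower bound on the error of the best seed for every $m\ge2$. Our second, in Section 2.2, is a nearly matching construction for fixed $m$, for classifiers whose nontrivial probabilities are bounded away from $0$ and $1$. Section 2.3 shows that one metric behaves differently. Table 1 gives the resulting picture for the example above. Halving the error costs two bits until one reaches the accuracy of hashing, and $m$ bits from then on.

**Table 1:** Optimal seed length for $f\equiv1/2$ on $N$ equally likely instances. Here $m$ is fixed, the constants may depend on it, and $C/N\le\varepsilon\le1/2$.

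| Metrics | Error | Bits |
|---|---|---|
| $m=1$ | any | $\log_2(1/\varepsilon)+O(1)$, as in [9, 10] |
| $m\ge2$ | $\varepsilon\ge1/\sqrt N$ | $2\log_2(1/\varepsilon)+O(1)$ |
| $m\ge2$ | $\varepsilon\le1/\sqrt N$ | $\log_2N+m\log_2\frac1{\varepsilon\sqrt N}+O(\log\log N)$ |

Our third contribution, in Section 3, treats nearly deterministic classifiers and a growing number of metrics, with absolute constants. This bound is tight whenever there are no point masses. All proofs are in Appendix A.

## 2 Seeded Classifiers

Let $\mathcal D_x$ be a distribution on a standard Borel space $\mathcal X$, and write $\langle u,v\rangle=\mathbb E_{x\sim\mathcal D_x}[u(x)v(x)]$. All functions are measurable. A stochastic classifier is a function $f:\mathcal X\to[0,1]$, and a deterministic one is a function $\hat f:\mathcal X\to\{0,1\}$.

As in Theorem 3 of [1], each rate metric has a binary loss $\ell$ and its own conditional label distribution. We consider metrics evaluated on all of $\mathcal X$. Replacing $f$ by $\hat f$ changes such a metric by
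$$\langle\phi,\hat f-f\rangle,\qquad\text{where }\ \phi(x)=\mathbb E[\ell(1,y)-\ell(0,y)\mid x]\in[-1,1].$$
Every $\phi:\mathcal X\to[-1,1]$ arises in this way, from the misclassification loss with $\Pr\{y=1\mid x\}=(1-\phi(x))/2$. We therefore identify metrics with these functions. The *error* of $\hat f$ on $\phi_1,\dots,\phi_m$ is $\max_i|\langle\phi_i,\hat f-f\rangle|$. If metrics may also be conditioned on groups of mass at least $\gamma$, then our lower bounds still hold, and the errors in our upper bounds grow by a factor of at most $1/\gamma$.

A *family* of size $L$ is a list $\hat f_1,\dots,\hat f_L$, and its *seed length* is $\log_2L$. It may depend arbitrarily on $f$, $\mathcal D_x$, $m$ and the target accuracy, but it is fixed before the metrics are. For $\varepsilon>0$, let $L_m(\varepsilon)$ be the smallest size of a family that, for every $m$ metrics, has a member with error at most $\varepsilon$. A lower bound on $L_m(\varepsilon)$ applies to every rule for picking the seed, including exhaustive search.

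Write $a(x)=\min\{f(x),1-f(x)\}$ and $p_x=\mathcal D_x(\{x\})$, and define
$$\tau=\mathbb E[a],\qquad \nu=\Big(\sum_xp_x^2a(x)^2\Big)^{1/2},\qquad \mu=\max_x\,p_xa(x).$$
These satisfy $\mu\le\nu\le\tau$ and $\nu^2\le\mu\tau$. Each has a counterpart in [1]. There, $\tau$ is the upper bound for thresholding, and $\mu$ is the lower bound for all deterministic classifiers. The quantity $\nu$ is the scale of the hashing bound at the finest clustering, with $a^2$ in place of $f(1-f)$.

### 2.1 Lower Bound

Our main result makes no assumption on the classifier, the distribution or the family.

**Theorem 1.** *For every $\mathcal D_x$, every $f$ and every family of size $L$:*

*(i) There are two metrics on which every member has error at least $\tau/(10\sqrt L)$.*

*(ii) For each $m\ge3$, there are $m$ metrics on which every member has error at least*
$$\frac1{42\sqrt m}\left(\frac{\tau^2\nu^{m-2}}L\right)^{1/m}.$$

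*Consequently, for all $m\ge2$ and $\varepsilon>0$,*
$$L_m(\varepsilon)\ge(42\sqrt m)^{-m}\Big(\frac\tau\varepsilon\Big)^2\max\Big\{1,\frac\nu\varepsilon\Big\}^{m-2}.$$

*Proof.* In Appendix A.2. □

Choosing the metrics at random and taking a union bound gives only $L_m(\varepsilon)\ge c_m(\nu/\varepsilon)^m$. That is vacuous when $\varepsilon\ge\nu$. For smaller $\varepsilon$, Theorem 1 improves on it by a factor of order $(\tau/\nu)^2$, which is $N$ in the setting of Table 1.

The theorem is related to plank problems, since the metrics that a given seed preserves form a slab. Ball's complex plank theorem [12] gives the rate $1/\sqrt L$ in Hilbert space, and Ortega-Moreno [13] reproved it by maximizing a product of linear forms (see also [14]). Our proof of (i) builds on that idea. The Hilbert space theorem controls only the $L^2$ norm of the test function, whereas a rate metric must be bounded pointwise. Nazarov [15] obtained bounded test functions from a plank argument under an orthogonality-type hypothesis, which an arbitrary family need not satisfy.

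We regard the $m$ signed errors of each seed as a point of $\mathbb R^m$, and choose the metrics to minimize an energy that repels these points from the origin. The potential is logarithmic for (i) and Newtonian for (ii). In both cases, moving one point in a random direction cannot increase the expected potential of any other, however the seeds are correlated.

### 2.2 Clustering + Sampling

For $0<\kappa\le1/2$, call $f$ *$\kappa$-separated* if it takes values in $\{0,1\}\cup[\kappa,1-\kappa]$. For example, any stochastic ensemble whose weights are all at least $\kappa$ has this property.

**Theorem 2.** *For each $m\ge2$ and $\kappa$ there is a constant $C$ such that the following holds. For every $\mathcal D_x$, every $\kappa$-separated $f$, and every $\varepsilon>0$ with $C\mu\le\varepsilon\le\tau$,*
$$L_m(\varepsilon)\le C\Big(\frac\tau\varepsilon\Big)^2\max\Big\{1,\frac\nu\varepsilon\Big\}^{m-2}\log\Big(2+\frac\nu\varepsilon\Big).$$

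*Proof.* In Appendix A.3. □

Up to the constant $C$, this covers every nontrivial accuracy. Error below $\mu$ is impossible, and thresholding attains error $\tau$ with one seed [1]. In this range, Theorems 1 and 2 give the optimal seed length as
$$2\log_2\frac\tau\varepsilon+(m-2)\log_2\max\Big\{1,\frac\nu\varepsilon\Big\},$$
to within $\log_2\log(2+\nu/\varepsilon)+O_{m,\kappa}(1)$ bits. In the setting of Table 1, coming within a large constant factor of the lower bound of [1] takes $(1+m/2)\log_2N+O_m(\log\log N)$ bits.

Specializing to that setting gives a several-vector counterpart of the balancing theorem of [10], for vectors with real entries.

**Corollary 1.** *Fix $m\ge2$, and let $C_m\le d\le N$ for a suitable constant $C_m$. Consider the smallest set $H\subseteq\{-1,1\}^N$ such that, for all $v_1,\dots,v_m\in[-1,1]^N$, some $h\in H$ has $\max_i|v_i\cdot h|\le d$. Up to constants depending on $m$, its size is at least*
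$$(N/d)^2\max\{1,\sqrt N/d\}^{m-2},$$
*and at most $\log(2+\sqrt N/d)$ times this quantity.*

*Proof.* Apply Theorems 1 and 2 with $f\equiv1/2$ and $\varepsilon=d/(2N)$. Here $\tau=1/2$, $\nu=1/(2\sqrt N)$ and $\mu=1/(2N)$. □

### 2.3 One Metric

The condition $m\ge2$ in Theorem 1 is necessary. With one metric, we can slide a threshold until the error changes sign. This is Knuth's argument [9], and Ball's real plank theorem [11] shows that it is optimal up to a constant depending on $\kappa$. We record this consequence of their results for comparison.

**Proposition 1.** *For every $\mathcal D_x$ and $f$, we have $L_1(\varepsilon)\ge\tau/\varepsilon$. If $f$ is $\kappa$-separated and $\varepsilon\ge3\mu/\kappa$, then $L_1(\varepsilon)\le3\tau/(\kappa\varepsilon)+2$.*

*Proof.* In Appendix A.4. □

Adding a second metric therefore roughly squares the number of candidates needed.

## 3 Many Metrics

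The constants in Section 2 deteriorate as $m$ grows or as $f$ approaches a deterministic classifier. Without point masses, we can determine both dependencies, along with the dependence on the failure probability. Define
$$\sigma(t)=\mathbb E\Big[\min\big\{a(x),\sqrt{t\,a(x)}\big\}\Big].$$

**Theorem 3.** *Let $f$ be any stochastic classifier, and let $m\ge3$ and $1\le r\le L$ be integers.*

*(i) For every $\mathcal D_x$ and every family of size $L$, there are $m$ metrics on which at least $r$ members have error at least $\sigma(m/r)/64$.*

*(ii) If $\mathcal D_x$ has no point masses, then there is a family of size $L$ such that, on every $m$ metrics, fewer than $r$ members have error greater than $\sigma(m/r)$.*

*Proof.* In Appendix A.5. □

Taking $r=L$ describes the best seed. Taking $r=\lfloor\delta L\rfloor+1$ describes a uniformly random seed that may fail with probability $\delta<1$.

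The two terms in $\sigma$ correspond to the two general methods of [1]. The family in (ii) thresholds wherever $a(x)\le m/r$, and elsewhere uses a form of pairwise independence between seeds. When $r\le m$ we have $\sigma(m/r)=\tau$, so no family improves on plain thresholding by more than a constant factor.

For a direct comparison with hashing, take $f\equiv1/2$ and $2^s-1$ equally likely clusters, indexed by the nonzero vectors of $\mathbb F_2^s$. The $L=2^s$ parity functions form a pairwise independent family. Two buckets represent $f$ exactly, so the analysis of [1] gives error $\sqrt{m/(4\delta|\mathcal C|)}$. By Theorem 3(i), whenever this is below $1/2$ and $m\ge3$, no family of the same size does better by more than an absolute constant. This remains true as $\delta$ approaches $1$.

## 4 Conclusions and Future Work

We have bounded what can be gained by redesigning a hash family and searching over its seeds. For separated classifiers and any fixed $m\ge2$, the optimal seed length is determined, up to a $\log\log$ term, by two norms of the classifier's stochasticity.

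Three questions remain. First, we do not know whether the logarithm in Theorem 2 is ever necessary. Second, the proof of Theorem 3(i) uses a third metric, and we do not know whether two suffice for nearly deterministic classifiers. Finally, the upper bounds in Theorems 2 and 3 are existence results that use knowledge of $\mathcal D_x$. Explicit families of the same size, with an efficient way to find a good seed, would be more useful in practice.

## References

[1] A. Cotter, H. Narasimhan and M. Gupta. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

[2] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

[3] A. Cotter, H. Jiang and K. Sridharan. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019.

[4] J. Wu, Y. Chen and Y. Liu. Metric-fair classifier derandomization. *ICML*, 2022. arXiv:2206.07826.

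[5] K. G. Larsen, O. Montasser and N. Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.

[6] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[7] R. Canetti, G. Even and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Inform. Process. Lett.*, 1995.

[8] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 2000.

[9] D. E. Knuth. Efficient balanced codes. *IEEE Trans. Inform. Theory*, 1986.

[10] N. Alon, E. E. Bergmann, D. Coppersmith and A. M. Odlyzko. Balancing sets of vectors. *IEEE Trans. Inform. Theory*, 1988.

[11] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 1991.

[12] K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 2001.

[13] O. Ortega-Moreno. The complex plank problem, revisited. *Discrete Comput. Geom.*, 2024.

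[14] A. Glazyrin, R. Karasev and A. Polyanskii. Covering by planks and avoiding zeros of polynomial mappings. *IMRN*, 2023.

[15] F. Nazarov. The Bang solution of the coefficient problem. *St. Petersburg Math. J.*, 1998.

[16] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 1986.

[17] J. Beck. On a geometric problem of Erdős, Sárközy, and Szemerédi concerning vector sums. *European J. Combin.*, 1983.

[18] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.

[19] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[21] A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.

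## A Proofs

Throughout, $|\cdot|$ is the Euclidean norm, and $h_j=\hat f_j-f$. Since $\hat f_j$ is binary, $|h_j|\ge a$ pointwise. The lower bounds are trivial when $\tau=0$, so in proving them we assume $\tau>0$.

### A.1 Repulsion

For $m\ge2$ and $t>0$, define
$$U(t)=\begin{cases}-\log t,&m=2,\\ t^{2-m},&m\ge3,\end{cases}$$
and set $U(0)=\infty$. Newton's shell theorem states that, for $\xi$ uniform on the unit sphere of $\mathbb R^m$, $y\ne0$ and $t\in\mathbb R$,
$$\mathbb E_\xi\,U(|y+t\xi|)=\min\{U(|y|),U(|t|)\}.\tag{1}$$

**Lemma 1.** *Let $h_1,\dots,h_n$ be bounded real functions, none of which vanishes almost everywhere. Let $\rho\ge0$ be bounded, and let $w>0$. Among functions $\phi:\mathcal X\to\mathbb R^m$ with $|\phi|\le1$ pointwise, the energy*
$$J(\phi)=\mathbb E[\rho|\phi|^2]+w\sum_{j=1}^nU(|\langle\phi,h_j\rangle|)$$
*attains a finite minimum. Let $\phi$ be a minimizer, and write $y_j=\langle\phi,h_j\rangle\in\mathbb R^m$. Then:*

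*(i) For every $k$ and every real function $b$ with $|b|\le1-|\phi|$,*
$$U(|y_k|)\le U(|\langle b,h_k\rangle|)+\mathbb E[\rho b^2]/w.$$

*(ii) If $m=2$, then $\mathbb E[\rho|\phi|^2]\le wn/2$.*

*Proof.* The feasible set is closed, bounded and convex in $L^2(\mathcal D_x;\mathbb R^m)$, and hence weakly compact. On this set, $J$ is weakly lower semicontinuous and bounded below. Each equation $\langle\phi,h_j\rangle=0$ defines a proper subspace of the bounded functions. Some bounded function avoids all $n$ subspaces, and rescaling it gives a feasible point with finite energy. Thus a minimizer exists, and all of its $y_j$ are nonzero.

For (i), the function $\phi+b\xi$ is feasible for every unit vector $\xi$. Average the inequality $J(\phi+b\xi)\ge J(\phi)$ over $\xi$. The cross term in the quadratic vanishes, and (1) gives
$$0\le\mathbb E[\rho b^2]+w\sum_j\Big(\min\{U(|y_j|),U(|\langle b,h_j\rangle|)\}-U(|y_j|)\Big).$$
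Every summand is nonpositive. Discarding those with $j\ne k$ proves the claim.

For (ii), the function $s\phi$ is feasible for $0<s<1$, so
$$0\le J(s\phi)-J(\phi)=(s^2-1)\mathbb E[\rho|\phi|^2]-wn\log s.$$
Divide by $1-s$ and let $s\to1$. □

### A.2 Lower Bound

*Proof of Theorem 1.* Apply Lemma 1 to $h_1,\dots,h_L$ with $\rho=a/\tau$, so that $\mathbb E[\rho]=1$. The metrics will be the coordinates of the minimizer $\phi$. On these metrics, $\hat f_k$ has error $\|y_k\|_\infty\ge|y_k|/\sqrt m$.

In each part we will choose $w$ so that
$$\mathbb E[\rho|\phi|^2]\le1/4.\tag{2}$$
By Cauchy–Schwarz, this implies $\mathbb E[a(1-|\phi|)]\ge\tau/2$. For $0<t\le1$, take $b=t(1-|\phi|)\operatorname{sign}(h_k)$. Since $|h_k|\ge a$, we have $\langle b,h_k\rangle\ge t\tau/2$. Also, $\mathbb E[\rho b^2]\le t^2$. As $U$ is decreasing, Lemma 1(i) yields
$$U(|y_k|)\le U(t\tau/2)+t^2/w\qquad\text{for every }k.\tag{3}$$

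*Part (i).* Take $m=2$ and $w=1/(2L)$. Lemma 1(ii) gives (2). With $t=1/(2\sqrt L)$, inequality (3) becomes
$$|y_k|\ge\frac{\tau}{4\sqrt{eL}}.$$
The claim follows because $4\sqrt{2e}<10$.

*Part (ii).* We may assume $\nu>0$. To establish (2), we exhibit a feasible point with small energy.

Choose a finite set $T$ of point masses with $\sum_{x\in T}p_x^2a(x)^2\ge\nu^2/2$, and put $s=1/(3\sqrt m)$. Let $\phi^0(x)$ be independent and uniform on $[-s,s]^m$ for $x\in T$, and zero elsewhere. Then $|\phi^0|\le1/3$.

Ball's cube slicing theorem [16] states that, for independent $Z_x$ uniform on $[-s,s]$, the density of $\sum_xc_xZ_x$ is at most $1/(\sqrt2\,s\|c\|_2)$. Each coordinate of $\langle\phi^0,h_j\rangle$ is such a sum, with $c_x=p_xh_j(x)$ and $\|c\|_2\ge\nu/\sqrt2$. The coordinates are independent, so this vector has density at most $(3\sqrt m/\nu)^m$.

Let $\omega_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball, and put $R=\nu/13$. Splitting the expectation at radius $R$ gives
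$$\mathbb E_{\phi^0}\,|\langle\phi^0,h_j\rangle|^{2-m}\le R^{2-m}+\Big(\frac{3\sqrt m}\nu\Big)^m\frac{m\omega_mR^2}2\le\Big(1+\frac m2\Big)R^{2-m}\le mR^{2-m},$$
where we used $3\sqrt{2\pi e}<13$. Set $w=R^{m-2}/(8mL)$. The expected energy of $\phi^0$ is then at most $1/9+1/8<1/4$. Since $U\ge0$, the minimizer satisfies (2).

Now choose $t$ so that $t^m=w\tau^{2-m}$. We have $t\le1$ because $R\le\tau$, and $t^2/w=(t\tau)^{2-m}$. Inequality (3) gives
$$|y_k|^{2-m}\le(2^{m-2}+1)(t\tau)^{2-m}\le(t\tau/3)^{2-m}.$$
Therefore
$$|y_k|\ge\frac{t\tau}3=\frac13\left(\frac{\tau^2\nu^{m-2}}{8m\,13^{m-2}L}\right)^{1/m}\ge\frac1{42}\left(\frac{\tau^2\nu^{m-2}}L\right)^{1/m},$$
since $14^m\ge m\,13^{m-1}\ge8m\,13^{m-2}$. This proves (ii).

The bound on $L_m(\varepsilon)$ follows from (i) if $m=2$ or $\nu\le\varepsilon$, and from (ii) otherwise. □

### A.3 Clustering + Sampling

We need two lemmas. The first forms clusters on which $f$ is nearly constant.

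**Lemma 2.** *Let $u>0$, and suppose $Y\subseteq\mathcal X$ has no point of mass greater than $u$. Up to a null set, $Y$ can be partitioned into clusters $Y_1,\dots,Y_n$ such that:*

- *each has positive mass at most $2u$, and all but the last have mass at least $u$;*
- *the values of $f$ on each cluster are no larger than its values on the next.*

*If $\bar f$ is the average of $f$ on each cluster, then $\mathbb E[|f-\bar f|\mathbf 1_Y]\le2u$.*

*Proof.* Remove clusters one at a time. If the remaining set $Y'$ has mass at most $2u$, make it the last cluster, or discard it if it is null. Otherwise, choose $\theta$ with
$$\mathcal D_x(Y'\cap\{f<\theta\})\le u\le\mathcal D_x(Y'\cap\{f\le\theta\}).$$
Take $Y'\cap\{f<\theta\}$, together with enough of $Y'\cap\{f=\theta\}$ to bring the mass into $[u,2u]$. This is possible because no point mass exceeds $u$.

The oscillations of $f$ on the resulting clusters sum to at most $1$, which gives the last claim. □

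The second lemma is a lower bound on a small-ball probability. For random signed sums of vectors in the unit ball, a bound of this kind is due to Beck [17]. We need biased summands of unequal size, and give a proof by Fourier smoothing in the manner of Esseen [18].

**Lemma 3.** *For every $m$ there are constants $c,C>0$ such that the following holds. Let $X_1,\dots,X_n$ be independent mean-zero random vectors in $\mathbb R^m$, with $|X_j|\le R$ and $\sum_j\mathbb E|X_j|^2\le V^2$, where $0<R\le V$. Then*
$$\Pr\Big\{\Big|\sum_jX_j\Big|\le CR\Big\}\ge c(R/V)^m.$$

*Proof.* Let $\eta\in(0,1]$ be a constant to be chosen in terms of $m$. Put $X_j'=\eta X_j/R$ and $S=\sum_jX_j'$. For $|\xi|\le1$, write
$$q_j=\mathbb E(\xi\cdot X_j')^2\le\eta^2,\qquad Q(\xi)=\sum_jq_j\le(V/R)^2|\xi|^2.$$
Taylor's theorem gives $|\mathbb Ee^{i\xi\cdot X_j'}-(1-q_j/2)|\le\eta q_j/6$. It follows that
$$|\mathbb Ee^{i\xi\cdot X_j'}|\le e^{-q_j/3},\qquad|\mathbb Ee^{i\xi\cdot X_j'}-e^{-q_j/2}|\le\eta q_j/3.$$
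Multiplying the first bounds and telescoping the second, we obtain
$$|\mathbb Ee^{i\xi\cdot S}|\le e^{-Q/4},\qquad|\mathbb Ee^{i\xi\cdot S}-e^{-Q/2}|\le\tfrac\eta2Qe^{-Q/3}\le3\eta e^{-Q/4}.\tag{4}$$

Fix a smooth even probability density that is positive exactly on the open ball of radius $1/2$, and let $\chi$ be its convolution with itself. Then $\chi$ is supported in the unit ball, and $\chi\ge c_0>0$ on the ball of radius $1/2$. Its Fourier transform $G(z)=\int\chi(\xi)e^{i\xi\cdot z}\,d\xi$ takes values in $[0,1]$.

Let $I=\int_{|\xi|\le1}e^{-Q/4}\,d\xi$. By (4) and a change of scale,
$$\mathbb EG(S)\ge c_0\int_{|\xi|\le1/2}e^{-Q/2}\,d\xi-3\eta\|\chi\|_\infty I\ge\big(c_02^{-m}-3\eta\|\chi\|_\infty\big)I.$$
Choose $\eta$ so that this is at least $c_1I$, where $c_1=c_02^{-m-1}$.

The function $|z|^2G(z)$ is the Fourier transform of $-\Delta\chi$, so (4) also gives $\mathbb E[|S|^2G(S)]\le\|\Delta\chi\|_\infty I$. With $M^2=2\|\Delta\chi\|_\infty/c_1$, we conclude that
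$$\Pr\{|S|\le M\}\ge\mathbb EG(S)-M^{-2}\,\mathbb E[|S|^2G(S)]\ge c_1I/2.$$
Finally, $Q\le1$ on the ball of radius $R/V$, so $I\ge e^{-1/4}\omega_m(R/V)^m$. Take $C=M/\eta$. □

*Proof of Theorem 2.* Constants in this proof depend only on $m$ and $\kappa$. It suffices to find, for $\mu\le\varepsilon\le\tau$, a family of the stated size with error $O(\varepsilon)$. Rescaling $\varepsilon$ then gives the theorem.

*Clustering.* Put $\lambda=\max\{\nu,\varepsilon\}\le\tau$ and $u=\lambda^2/\tau$. Since $\nu^2\le\mu\tau$, we have $u\le\varepsilon$. The set $Y=\{0<f<1\}$ has mass at most $\tau/\kappa$. Make each point of $Y$ with mass greater than $u$ its own cluster, and partition the rest of $Y$ by Lemma 2.

Call the clusters $Y_1,\dots,Y_n$ and their masses $P_1,\dots,P_n$. Because $a\ge\kappa$ on $Y$,
$$n\le\frac{\tau}{\kappa u}+1\le\frac{2\tau^2}{\kappa\lambda^2},\qquad P_j\le\frac\varepsilon\kappa,\qquad\sum_jP_j^2\le\frac{\nu^2}{\kappa^2}+\frac{2u\tau}\kappa\le\frac{2\lambda^2}{\kappa^2}.$$
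Let $\bar f_j$ be the average of $f$ on $Y_j$. For $z\in\{0,1\}^n$, let $\hat f_z$ equal $z_j$ on $Y_j$, and equal $f$ outside $Y$.

Given metrics $\phi=(\phi_1,\dots,\phi_m)$, put $v_j=\mathbb E[\phi\mathbf 1_{Y_j}]$, so that $|v_j|\le\sqrt mP_j$. By Lemma 2, the error of $\hat f_z$ is at most
$$\Big\|\sum_j(z_j-\bar f_j)v_j\Big\|_\infty+2\varepsilon.$$

*Sampling.* Draw independent bits $z_j$ with means $\bar f_j$. This distribution does not depend on the metrics. Apply Lemma 3 with $R=\sqrt m\,\varepsilon/\kappa$ and $V=\sqrt{2m}\,\lambda/\kappa$. For suitable constants $C'$ and $0<c'\le1/2$, the set
$$W_\phi=\Big\{z:\Big\|\sum_j(z_j-\bar f_j)v_j\Big\|_\infty\le C'\varepsilon\Big\}$$
has probability at least $q=c'(\varepsilon/\lambda)^m$, for every $\phi$.

Each $W_\phi$ is cut out by $2m$ halfspaces in $\mathbb R^n$, so these sets form a class of VC dimension $D=O(nm\log m)$ [20]. The net theorem [19, 20] provides $O((D/q)\log(1/q))$ points that meet every set in the class of probability at least $q$. The corresponding classifiers $\hat f_z$ form a family of size
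$$O\Big(\frac{\tau^2}{\lambda^2}\Big(\frac\lambda\varepsilon\Big)^m\log\frac{2\lambda}\varepsilon\Big)=O\Big(\Big(\frac\tau\varepsilon\Big)^2\Big(\frac\lambda\varepsilon\Big)^{m-2}\log\Big(2+\frac\nu\varepsilon\Big)\Big).$$
For every $\phi$, one of its members has error at most $(C'+2)\varepsilon$. □

### A.4 One Metric

*Proof of Proposition 1.* Ball's theorem [11] implies that, given $L$ unit functionals on a finite-dimensional real normed space, there is a point of the unit ball at which each has absolute value at least $1/L$.

Apply this to the functions that are constant on the cells determined by the signs of $h_1,\dots,h_L$, with the supremum norm. On this space, $\langle\cdot,h_j\rangle$ has norm $\mathbb E|h_j|\ge\tau$. Hence one metric gives every member error at least $\tau/L$.

For the upper bound, apply Lemma 2 to $Y=\{0<f<1\}$ with $u=\varepsilon/3\ge\mu/\kappa$. This gives $n\le3\tau/(\kappa\varepsilon)+1$ clusters, with averages $\bar f_1\le\dots\le\bar f_n$. For $0\le k\le n$, let $\hat f_k$ predict $1$ on the clusters with index greater than $k$, and $0$ on the others. Outside $Y$, let both $\hat f_k$ and $\bar f$ equal $f$.

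With $\bar f_0=0$ and $\bar f_{n+1}=1$, we have the convex combination
$$\bar f=\sum_{k=0}^n(\bar f_{k+1}-\bar f_k)\hat f_k.$$
For any metric $\phi$, the numbers $\langle\phi,\hat f_k-\bar f\rangle$ therefore include a nonnegative and a nonpositive one. Consecutive numbers differ by at most $2u$, so one has absolute value at most $u$. Replacing $\bar f$ by $f$ adds at most $2u$, for a total error of at most $\varepsilon$. □

### A.5 Many Metrics

When $a$ is small, an accurate member usually differs from the thresholded classifier only on a small set, and it is cheaper to perturb the metrics on that set alone. This fails if $|\phi|$ is already close to $1$ there. A third metric detects exactly that situation.

**Lemma 4.** *For any $n$ deterministic classifiers, there are three metrics on which each has error at least $\sigma(1/n)/19$.*

*Proof.* Let $\hat g=\mathbf 1\{f>1/2\}$, $\zeta=1-2\hat g$ and $A_k=\{\hat f_k\ne\hat g\}$. Then $h_k=\zeta(\mathbf 1_{A_k}-a)$. Define $\beta=\min\{1,(na)^{-1/2}\}$, with $\beta=1$ where $a=0$, and abbreviate $\sigma=\sigma(1/n)>0$. We have
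$$\mathbb E[a\beta]=\sigma,\qquad a\beta^2\le1/n.$$

Apply Lemma 1 with $m=2$, $\rho=a\beta/\sigma$ and $w=1/(2n)$. By part (ii) and Cauchy–Schwarz, the minimizer satisfies $\mathbb E[\rho|\phi|]\le1/2$. Thus $\psi=(1-|\phi|)\beta$ satisfies $\mathbb E[a\psi]\ge\sigma/2$. Our metrics are the two coordinates of $\phi$, together with $\zeta\psi$.

Fix $k$, and put $M_k=\mathbb E[\psi\mathbf 1_{A_k}]$. If $M_k\le\sigma/4$, then the third metric suffices, because
$$\langle\zeta\psi,h_k\rangle=M_k-\mathbb E[a\psi]\le-\sigma/4.$$

Otherwise, let $\theta=\sigma/(4M_k)<1$ and $b=\theta\zeta\psi\mathbf 1_{A_k}$. Then $|b|\le1-|\phi|$. Since $a\le1/2$,
$$\langle b,h_k\rangle=\theta\,\mathbb E[(1-a)\psi\mathbf 1_{A_k}]\ge\sigma/8.$$
Since $\psi\le\beta$,
$$\mathbb E[\rho b^2]\le\frac{\theta^2}\sigma\mathbb E[a\beta^2\psi\mathbf 1_{A_k}]\le\frac{\theta^2M_k}{n\sigma}\le\frac1{4n}=\frac w2.$$
Lemma 1(i) now gives $|y_k|\ge\sigma/(8\sqrt e)$. One of the first two metrics therefore has error at least $\sigma/(8\sqrt{2e})\ge\sigma/19$. □

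*Proof of Theorem 3.* For (i), choose any $r$ members and divide them into $\lfloor m/3\rfloor$ groups of size at most $n=\lceil r/\lfloor m/3\rfloor\rceil$. Pad each group to size $n$ with arbitrary classifiers, and apply Lemma 4 to it. This uses at most $m$ metrics, and gives each chosen member error at least $\sigma(1/n)/19$.

If $n=1$, then $\sigma(1/n)=\tau\ge\sigma(m/r)$. Otherwise, $n\le2r/\lfloor m/3\rfloor\le10r/m$, so $\sigma(1/n)\ge\sigma(m/r)/\sqrt{10}$. The claim follows because $19\sqrt{10}<64$.

For (ii), put $t=m/r$, $Y=\{a>t\}$ and $Z=\mathbb E[\sqrt a\,\mathbf 1_Y]$, so that
$$\sigma(t)=\mathbb E[a\mathbf 1_{Y^c}]+\sqrt t\,Z.$$
Let every member threshold $f$ outside $Y$. That region contributes at most $\mathbb E[a\mathbf 1_{Y^c}]$ to any error. If $Z=0$ we are done, so assume $Z>0$.

We use the purification theorem of Dvoretzky, Wald and Wolfowitz [21]. On an atomless space, it replaces any randomized choice from a finite set by a deterministic function of $x$, while preserving the expectations of finitely many given integrable functions of $x$ and the choice.

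Apply it on $Y$ to a vector of $L$ conditionally independent $\mathrm{Bernoulli}(f(x))$ predictions. We obtain deterministic classifiers with
$$\mathbb E[h_jh_ka^{-1/2}\mathbf 1_Y]=0\quad(j\ne k),\qquad\mathbb E[h_j^2a^{-1/2}\mathbf 1_Y]=\mathbb E[f(1-f)a^{-1/2}\mathbf 1_Y]\le Z.$$
For any metric $\phi$, apply Bessel's inequality to $\phi\sqrt a$ in the inner product with weight $a^{-1/2}\mathbf 1_Y$. This gives
$$\sum_{j=1}^L\big(\mathbb E[\phi h_j\mathbf 1_Y]\big)^2\le Z\,\mathbb E[\phi^2\sqrt a\,\mathbf 1_Y]\le Z^2.$$
Hence fewer than $1/t$ members have $|\mathbb E[\phi h_j\mathbf 1_Y]|>\sqrt t\,Z$. Over $m$ metrics, fewer than $m/t=r$ members are excluded in this way. Every other member has error at most $\sigma(t)$. □
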